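# ARBITRARILY FAST STATE ESTIMATION WITH BOUNDED ORDER IMPLIES EXACT STATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robustly forward complete time-varying systems with continuous dynamics, a continuous output map and an unknown input in a compact set. Relaxed solutions are admitted. We prove that two properties of such a system are equivalent. The first is that smooth estimators of one fixed order achieve any prescribed rate of convergence. The second is that estimators of one fixed order, with merely continuous right-hand side and reconstruction map, make the error identically zero. In both cases the transient must be finite for every initial state and arbitrarily short on any given ball of initial states. For semialgebraic systems, and for analytic systems with a subanalytic input set, both properties hold if and only if solutions with the same output on an interval coincide on that interval.

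## 1. Introduction

For systems with unknown inputs, making the estimation error small and making it zero have been treated as different problems, with different hypotheses and different tools.

Karafyllis and Kravaris [9] used time-varying gains to obtain global estimators with an assignable rate of convergence. They assumed robust complete observability: the state is a function of finitely many output derivatives that do not involve the disturbance. To obtain an observer, which can keep the error at zero, they required the next derivative to be independent of the disturbance as well. For linear systems, exact decoupling by a linear observer needs the matching condition of Hautus [7].

Beyond such conditions, exactness has been reached with discontinuous sliding-mode differentiators [11,12], the observers built on them [5], and differentiators that store a segment of the signal [15]. These designs start from a formula for the state in terms of output derivatives, or from a normal form; see [13] for a recent normal form. The general existence results in [1,6,17] do not treat unknown inputs.

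The present work shows that, when the transient is prescribed, the two problems are the same. We consider the system

$$\dot x=f(t,x,d),\qquad y=h(t,x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^l,\ d(t)\in D,\ t\ge0,\tag{1.1}$$

where $f,h$ are continuous and $D$ is compact, and estimators of the form

$$\dot z=k(t,z,y),\qquad \bar x=\Psi(t,z,y).\tag{1.2}$$

The *order* of (1.2) is the dimension of $z$. Given $\tau,R>0$ and a positive continuous function $\phi$, we compare two requirements:

$$\phi(t)|\bar x(t)-x(t)|\le1,\qquad\forall t\ge\max\{t_0+\tau,\ |x_0|-R\},\tag{1.3}$$

$$\bar x(t)=x(t),\qquad\forall t\ge\max\{t_0+\tau,\ |x_0|-R\}.\tag{1.4}$$

Each is to hold for all initial times $t_0$, all initial states $(x_0,z_0)$ and all disturbances, relaxed solutions included.

Our main result (Theorem 3.1) concerns an arbitrary robustly forward complete system (1.1). It states that **smooth estimators of bounded order achieve (1.3) for all $\phi,\tau,R$ if and only if continuous estimators of bounded order achieve (1.4) for all $\tau,R$.** No output derivative and no normal form is involved, and the exact estimator has no discontinuities, resets by jumps or delays.

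The theorem applies to every robustly completely observable system of [9] (Corollary 3.3). For semialgebraic and analytic systems, both properties are equivalent to instantaneous observability, which is plainly necessary (Theorem 3.4). For these systems this replaces the sufficient condition of [9] by a necessary and sufficient one.

The exact estimator is not a limit of the approximate ones. It contains a subsystem that is free to imitate the plant, and it keeps the approximate estimators in reserve. The accumulated output discrepancy decides which of them is switched on. The $j$-th one is accurate enough to prevent the $(j-1)$-th from ever being switched on. Hence none is used, and the error is zero. The main technical difficulty is to let all of them act on one continuous vector field in a fixed dimension.

Several ideas are borrowed. The steering rule is the extremal shift of Krasovskii and Subbotin [10]. The repeated replacement of a motion by a finer, folded one is modelled on Nash's iteration [14]. The descent in dimension in Theorem 3.4 is in the spirit of the subanalytic arguments of [6] and the viability algorithm of [4]. Identification from finitely many samples, without unknown inputs, is studied in [16].

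Section 2 contains the definitions and the technical results, which are proved in the Appendix. Section 3 contains the main results. These are existence results. The exact estimator is only continuous, and we do not claim that its solutions are unique: we prove that all of them are exact.

**Notation**

* $B$ is the closed unit ball and $\operatorname{co}$ is the convex hull.
* $\operatorname{sat}_c$ clips each component of a vector to $[-c,c]$.
* *Smooth* means $C^\infty$. A *bump* on an interval is a smooth nonnegative function with compact support in its interior.

## 2. Definitions and Preliminary Technical Results

A *solution* of (1.1) is a solution of

$$\dot x\in F(t,x):=\operatorname{co}f(t,x,D).$$

This includes the solutions generated by measurable disturbances, and there are no others if $f(t,x,D)$ is convex. If $f$ is locally Lipschitz in $x$, as in [9], the others are locally uniform limits of these, by the Filippov–Ważewski theorem [2]. In that case the convention affects neither forward completeness nor the error bounds of a smooth estimator.

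**Definition 2.1** *System (1.1) is **robustly forward complete (RFC)** if, for each $r>0$, the solutions with $t_0\le r$ and $|x_0|\le r$ are uniformly bounded on $[t_0,r]$. System (1.2) is an **estimator** if $k,\Psi$ are continuous and the interconnection of (1.1) with (1.2) is RFC.*

We assume throughout that (1.1) is RFC. Every assertion about a differential equation refers to all its solutions.

**Definition 2.2** *System (1.1) is **observable with memory $m$** if the following holds for all $0\le t_0<t_1$ and $R,\varepsilon>0$. There are bounded continuous maps $k,\Psi$ such that*

$$\dot z=k(t,z,y),\quad z(t_0)=0\in\mathbb R^m,\quad |x(t_0)|\le R\quad\Longrightarrow\quad|\Psi(z(t_1))-x(t_1)|\le\varepsilon .$$

*It is **instantaneously observable** if two solutions with the same output on an interval of positive length coincide on that interval.*

The first property implies the second, because one solution $z$ then serves both solutions of the plant.

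We often use the following consequence of the Arzelà–Ascoli theorem and the convergence theorem in [2, Chapter 1], and call it the *compactness argument*. Consider an inclusion with bounded convex values and closed graph. Take a bounded, uniformly Lipschitz sequence of functions that satisfy it up to errors tending to zero in measure. Then a subsequence converges uniformly to a solution. Bounded inputs that enter affinely pass to their weak limits, and convex constraints on them with closed graph are preserved.

**Lemma 2.3** *Suppose that (1.1) is observable with memory $m$. Then for all $\phi,\tau,R$ there is a smooth estimator of order $2m$ that satisfies (1.3). Moreover, for each $T$ there is $c>0$ such that $z_ik_i(t,z,y)\le0$ whenever $t\le T$ and $|z_i|\ge c$.*

For the rest of this section, $H(t,v)\subset\mathbb R^n$ is a bounded set-valued map on $[0,1]\times\mathbb R^n$ with nonempty convex values and closed graph. For $0<\delta\le1$ put

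$$H^\delta(t,v):=\operatorname{co}\bigcup\{H(t',v'):|t-t'|+|v-v'|\le\delta\}+\delta B .$$

These maps have the same properties as $H$, and their values lie in a ball $\Lambda B$ with $\Lambda\ge1$. Also,

$$H^\delta(t,v)+\gamma B\subset H^{\delta+\gamma}(t',v')\qquad\text{if }|t-t'|+|v-v'|\le\gamma .\tag{2.1}$$

**Lemma 2.4** *For $0<\delta_1<\delta_2\le1$ there is a continuous map $U(t,v,\xi)\in H^{\delta_2}(t,v)$, defined for all $\xi\in\mathbb R^n$, such that*

$$\xi\cdot(U(t,v,\xi)-w)\ge(\delta_2-\delta_1)/4\qquad\text{for all }|\xi|=1,\ w\in H^{\delta_1}(t,v).$$

**Definition 2.5** *Let $M:=50n+3$. A **stage** is a triple $(\delta,A,V)$ with $0<\delta\le1$. The maps $A(t,z,w)\in\mathbb R^M$ and $V(t,z)\in\mathbb R^n$ are continuous and bounded for $t\in[0,1]$, $z\in\mathbb R^M$, $|w|\le\Lambda$, and $A$ is affine in $w$. We require that for each $\kappa>0$ there be $\varepsilon>0$ such that, on any interval $[0,T]\subset[0,1]$,*

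$$z(0)=0,\quad|\dot z-A(t,z,w)|\le\varepsilon,\quad w\in H^\delta(t,V(t,z))\quad\Longrightarrow\quad\Big|V(t,z(t))-\int_0^tw\Big|\le\kappa .\tag{2.2}$$

Thus a stage realizes the integrator $\dot v=w$. The next result says that a stage can be replaced, in the same dimension, by one whose vector field hardly depends on $w$.

**Proposition 2.6** *There is a nonempty family of stages with the following property. Given a member $(\delta,A,V)$ and numbers $0<\delta'<\delta$ and $\varepsilon>0$, there are a member $(\delta'/4,A',V')$ and a continuous map $u(t,z)\in H^{\delta'}(t,V(t,z))$ such that*

$$|A'(t,z,w)-A(t,z,u(t,z))|\le\varepsilon,\qquad|V'(t,z)-V(t,z)|\le\varepsilon\tag{2.3}$$

*for all $t\in[0,1]$, $z\in\mathbb R^M$ and $|w|\le\Lambda$.*

## 3. Main Results and Examples

**Theorem 3.1** *For an RFC system (1.1), the following statements are equivalent.*

**(a)** *The system is observable with finite memory.*

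**(b)** *There is an integer $m_b$ such that, for all $\phi,\tau,R$, some smooth estimator of order $m_b$ satisfies (1.3).*

**(c)** *There is an integer $m_c$ such that, for all $\tau,R$, some estimator of order $m_c$ satisfies (1.4).*

*If (a) holds with memory $m$, one can take $m_b=2m$ and $m_c=100n+4m+8$.*

**Proof** Lemma 2.3 shows that (a) implies (b).

Suppose that (b) or (c) holds, and let $t_0,t_1,R,\varepsilon$ be given. Take an estimator with $\tau=(t_1-t_0)/2$ and, in case (b), $\phi\equiv2/\varepsilon$. Start it at $z(t_0)=0$, and cut off $k,\Psi$ outside a neighbourhood of the bounded set visited on $[t_0,t_1]$. Add $n$ states that integrate $\beta(t)\bar x(t)$, where $\beta$ is a bump of integral one concentrated near $t_1$. Their final value is within $\varepsilon$ of $x(t_1)$. This gives (a).

It remains to show that (a) implies (c). Steps 1–4 treat one bounded time interval, and Step 5 joins such intervals.

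**Step 1: A test for errors.** After an affine change of time, the interval is $[0,1]$. Let $\mathcal X$ be the compact set of solutions on $[0,1]$ with $x(0)$ in a given closed ball, and let $R_1>0$ bound their norms. We shall reconstruct

$$v^*(t):=t\,x(t),$$

whose initial value is known.

For $t>0$ let $\xi=\xi(t,v)$ be the projection of $v/t$ onto $R_1B$. Define

$$H(t,v):=\xi+tF(t,\xi),\qquad s(t,v,y):=\min\{1,\ t|y-h(t,\xi)|+|v-t\xi|\},$$

with $H(0,v):=R_1B$ and $s(0,v,y):=\min\{1,|v|\}$. Then $H$ is as in Section 2, and $s$ is continuous. For $x\in\mathcal X$ we have $\dot v^*\in H(t,v^*)$ and $s(t,v^*,y)=0$.

Conversely, suppose that $v(0)=0$, $\dot v\in H(t,v)$ and $s(t,v,y)=0$ on $[0,T]$. Then $v/t$ is a solution of (1.1) on $(0,T]$ with output $y$. Instantaneous observability gives $v=v^*$. The compactness argument now yields the following quantitative form.

> **(T)** For each $\rho>0$ there is $\gamma>0$ with this property. Let $x\in\mathcal X$, $T\le1$, $v(0)=0$ and $|\dot v|\le\Lambda$. If $\dot v\in H^\gamma(t,v)$ on $[0,T]$ outside a set of measure at most $\gamma$, and $\int_0^Ts(t,v,y)\,dt\le\gamma$, then $|v-v^*|\le\rho/2$ on $[0,T]$.

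**Step 2: Recursive choices.** Put $\sigma_0=\varepsilon_0=c_0=1$, and take any stage $(\delta_1,A_1,V_1)$ from Proposition 2.6. Given $(\delta_j,A_j,V_j)$, make the following choices in order.

1. Let $U_j$ be the map of Lemma 2.4 for the pair $\delta_j/2<\delta_j$.

2. Choose $0<\rho_j\le\delta_j/12$ so that $s(t,v,y(t))<\sigma_{j-1}$ whenever $x\in\mathcal X$ and $|v-v^*(t)|\le5\rho_j$.

3. Choose $0<\delta_j'<\delta_j/2$ so that (T) holds with $\rho=\rho_j$ and $\gamma=2\delta_j'$.

4. Choose $0<\kappa_j\le\delta_j'$ with $16\Lambda\kappa_j<\delta_j\rho_j$. Require also that, for $x\in\mathcal X$ and $|v|\le\Lambda$, a change of at most $2\kappa_j$ in $v$ changes $s(t,v,y(t))$ by at most $\delta_j'$.

5. Take from Lemma 2.3 an estimator $(k,\Psi)$ whose error along $\mathcal X$ is at most $\kappa_j$ from $\kappa_j$ time units after any starting time. Let $c$ be its constant for the interval under consideration, and let $c'$ bound the outputs of $\mathcal X$. For $\zeta\in\mathbb R^{2m}$ define
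$$k_j(t,\zeta,y):=\beta\,k\big(t,\operatorname{sat}_c(\zeta/\beta),\operatorname{sat}_{c'}(y)\big),\qquad\hat v_j:=t\,\Psi(t,\zeta/\beta,y).$$
Here $\beta>0$ is so small that $|k_j|\le2^{-j}$ and $c_j:=\beta c\le c_{j-1}$.

6. Put $\sigma_j:=\min\{\sigma_{j-1},\delta_j'\}/4$. Choose $0<\varepsilon_j\le\min\{\varepsilon_{j-1},\kappa_j\}/2$ so that (2.2) holds for the $j$-th stage with $\kappa=\kappa_j$ and $\varepsilon=2\varepsilon_j$.

7. Apply Proposition 2.6 with $\delta_j'$ and $\varepsilon_j$. This gives the next stage and a map $u_j$.

By (2.3), $V_j$ converges uniformly to a continuous map $\Phi(t,z)$. Likewise $A_j(t,z,w)$ converges uniformly to a continuous map $A_\infty(t,z)$ that does not depend on $w$. For $j<i\le\infty$,

$$|A_i(t,z,w)-A_j(t,z,u_j(t,z))|\le2\varepsilon_j,\qquad|\Phi-V_j|\le2\varepsilon_j .\tag{3.1}$$

**Step 3: The estimator.** Let $\chi_j$ be a continuous function of $|\hat v_j-V_j|$, with values in $[0,1]$, equal to $0$ up to $2\rho_j$ and equal to $1$ from $3\rho_j$ on. Define

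$$g_j:=\chi_j\,U_j\Big(t,V_j,\frac{\hat v_j-V_j}{|\hat v_j-V_j|}\Big)+(1-\chi_j)\,u_j\ \in H^{\delta_j}(t,V_j).$$

Let $(\mu_j)_{j\ge1}$ be the piecewise linear partition of unity on $(0,\infty)$ with $\mu_1=1$ on $[2\sigma_1,\infty)$ and $\mu_j=1$ on $[2\sigma_j,\sigma_{j-1}]$. Only $\mu_j$ and $\mu_{j+1}$ are nonzero on $[\sigma_j,2\sigma_j]$. Put $\lambda_j(\pi):=\mu_j(\pi/2)$. Consider, with zero initial state,

$$\dot z=\sum_j\lambda_j(\pi)A_j(t,z,g_j),\qquad\dot\zeta=\sum_j\mu_j(\pi)k_j(t,\zeta,y),\qquad\dot\pi=s(t,\Phi(t,z),y).\tag{3.2}$$

For $\pi\le0$, the first two right-hand sides are defined to be $A_\infty(t,z)$ and $0$. By (3.1) and the bound $|k_j|\le2^{-j}$, the right-hand side of (3.2) is bounded and continuous. In particular, solutions exist on $[0,1]$.

**Step 4: Exactness.** Fix $x\in\mathcal X$, a solution of (3.2) and an index $j$. Write $\rho=\rho_j$ and $\kappa=\kappa_j$. The function $\pi$ is nondecreasing. Let $[0,T]$ be the largest subinterval of $[0,1]$ on which $\pi\le\sigma_{j-1}$. On this interval only the terms with index at least $j$ act.

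Put

$$w:=\lambda_jg_j+(1-\lambda_j)u_j\in H^{\delta_j}(t,V_j),\qquad\bar v(t):=\int_0^tw .$$

Since $A_j$ is affine in $w$, (3.1) gives $|\dot z-A_j(t,z,w)|\le2\varepsilon_j$. Hence (2.2) implies

$$|V_j-\bar v|\le\kappa,\qquad|\Phi-\bar v|\le2\kappa\qquad\text{on }[0,T].\tag{3.3}$$

Let $t'$ and $t''$ be the first times at which $\pi$ equals $2\sigma_j$ and $4\sigma_j$. Either is set to $T$ if there is no such time. The sign property in Lemma 2.3 keeps $\zeta$ in $[-c_j,c_j]^{2m}$, so the saturations in $k_j$ are inactive. After $t'$ we have $\mu_j=1$. Therefore

$$|\hat v_j-v^*|\le\kappa\qquad\text{for }t'+\kappa\le t\le T.\tag{3.4}$$

We first show that $|\bar v-v^*|<\rho$ on $[0,t'']$. Suppose not, and work up to the first time at which equality holds. Before $t'$ we have $\lambda_j=0$. After $t'+\kappa$, (3.3) and (3.4) give $|\hat v_j-V_j|\le\rho+2\kappa\le2\rho$, so that $\chi_j=0$. Thus, outside an interval of length $\kappa$,

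$$\dot{\bar v}=u_j\in H^{\delta_j'}(t,V_j)\subset H^{2\delta_j'}(t,\bar v).$$

Moreover, choice 4 and (3.3) give $\int s(t,\bar v,y)\,dt\le4\sigma_j+\delta_j'\le2\delta_j'$. Property (T) then yields $|\bar v-v^*|\le\rho/2$, a contradiction.

Next consider $[t'',T]$, if it has positive length. There $\lambda_j=1$. During its first $\kappa$ time units the error is at most $\rho+2\Lambda\kappa\le2\rho$. Afterwards (3.4) applies. Whenever $4\rho\le|v^*-\bar v|\le5\rho$, we then have the following.

* $|\hat v_j-V_j|\ge3\rho$, so $w=U_j(t,V_j,\nu)$, where $\nu$ is the direction of $\hat v_j-V_j$.
* $\nu$ is within $\kappa/\rho$ of the direction of $v^*-\bar v$.
* $|V_j-v^*|\le6\rho\le\delta_j/2$, so $\dot v^*\in H^{\delta_j/2}(t,V_j)$.

Lemma 2.4 gives, almost everywhere at such times,

$$\frac d{dt}|v^*-\bar v|\le-\frac{\delta_j}8+\frac{2\Lambda\kappa}\rho<0 .$$

Consequently $|v^*-\bar v|\le4\rho$ and $|\Phi-v^*|\le5\rho$ on all of $[0,T]$. By choice 2, $\dot\pi<\sigma_{j-1}$ there. Thus $\pi(T)<\sigma_{j-1}$, which forces $T=1$.

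Since $j$ is arbitrary and $\rho_j\to0$, we conclude that

$$\Phi(t,z(t))=t\,x(t),\qquad\forall t\in[0,1].\tag{3.5}$$

**Step 5: The global estimator.** Write (3.2) as $\dot Z=K(t,Z,y)$, with $|K|\le C$. Let $\Pi_t$ be the projection onto $CtB$, and replace (3.2) by

$$\dot Y=\Pi_t(Y/t)+tK(t,\Pi_t(Y/t),y),\qquad Y(0)=0.\tag{3.6}$$

The right-hand side is bounded by $2Ct$, so it extends continuously by zero at $t=0$. Solutions satisfy $|Y|\le Ct^2$. Hence $Z=Y/t$ solves (3.2), and (3.5) expresses $x(t)$ as a continuous function of $(t,Y(t))$ for $t>0$.

Return to the original time and put $\vartheta_i:=i\tau/6$. We use two banks of $M+2m+1$ states. Cycle $i\ge0$ occupies $[\vartheta_{3i},\vartheta_{3i+6}]$ and uses bank $i\bmod2$. A bank is at rest before its first cycle.

On $[\vartheta_{3i},\vartheta_{3i+1}]$, each component of the bank obeys

$$\dot Y_r=-\beta(t)\operatorname{sgn}(Y_r)\big(|Y_r|^{1/2}+Y_r^2\big),$$

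where $\beta$ is a bump of integral $3$. This brings every state to zero, because $\int_0^\infty dr/(r^{1/2}+r^2)<3$.

On $[\vartheta_{3i+1},\vartheta_{3i+6}]$ the bank runs (3.6), designed for that interval. The ball in Step 1 is chosen to cover all solutions with $t_0\le\vartheta_{3i}$ and $|x_0|\le R+\vartheta_{3i+6}$, which is possible by RFC. Multiply the vector field by a continuous cutoff that equals one up to $\vartheta_{3i+6}-\tau/12$ and vanishes at $\vartheta_{3i+6}$.

Define $\bar x$ by combining the outputs of the cycles with a partition of unity subordinate to the intervals $(\vartheta_{3i+2},\vartheta_{3i+6}-\tau/12)$. These cover $[\tau,\infty)$. The resulting system is continuous, its interconnection with (1.1) is RFC, and its order is $100n+4m+8$.

Finally, let $t\ge\max\{t_0+\tau,|x_0|-R\}$. Every cycle that contributes at time $t$ satisfies $\vartheta_{3i}\ge t_0$ and $|x_0|\le R+\vartheta_{3i+6}$. Its output is therefore $x(t)$, and (1.4) follows. ◁

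**Remark 3.2:**

**a)** The exact estimator tolerates small measurement noise. Each cycle brings its bank to zero regardless of the measurement, so the compactness argument applies cycle by cycle. It shows that for every $\phi$ there is a positive continuous function $\nu$ such that the same estimator satisfies (1.3) under any measurable noise bounded by $\nu(t)$.

**b)** Smoothness cannot be required in (c). Consider $\dot x_1=x_2$, $\dot x_2=d\in[-1,1]$, $y=x_1$. Take two disturbances that agree until some time after the transient and then equal $1$ and $-1$. After a further time $r$, the outputs differ by $O(r^2)$. The estimator states differ by $o(r)$, since $k$ is continuous. The values of $x_2$ differ by $2r$. Hence $\Psi$ cannot be locally Lipschitz.

Robust complete observability in the sense of [9] provides finitely many chains of $C^1$ functions $y_0,\dots,y_r$ of $(t,x)$. In each chain $y_0$ is a continuous function of $(t,y)$, and along all solutions

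$$\dot y_{i-1}=a(t,y)\,y_i-\varphi_i(t,y),\qquad i=1,\dots,r,\tag{3.7}$$

where $a,\varphi_i$ are continuous and $\inf a>0$. The state is a continuous function of $t$, $y$ and the members of the chains.

**Corollary 3.3** *Every robustly completely observable RFC system satisfies statement (c) of Theorem 3.1.*

**Proof** We verify (a) with the usual high-gain filter. For each chain let

$$\dot z_i=a\,z_{i+1}-\varphi_{i+1}+a\,\Gamma^{i+1}b_i(y_0-z_0),\qquad i=0,\dots,r,$$

where $z_{r+1}=\varphi_{r+1}=0$ and $\lambda^{r+1}+b_0\lambda^r+\dots+b_r$ is Hurwitz. On the solutions in Definition 2.2, $\dot y_r$ is uniformly bounded. The scaled errors $e_i=\Gamma^{-i}(y_i-z_i)$ thus satisfy $\dot e=a\Gamma Ee+O(\Gamma^{-r})$, with a constant Hurwitz matrix $E$. It follows that $|y_i-z_i|=O(1/\Gamma)$ at $t_1$.

Use $l$ more states to approximate $y(t_1)$ by integration against a narrow bump. Then apply the reconstruction map, and cut off all maps outside a bounded set. ◁

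Call (1.1) *tame* if the restrictions of $f$ and $h$ to the sets $[0,r]\times[-r,r]^n\times D$, $r>0$, are definable in an o-minimal structure on the real field [3]. This includes semialgebraic data, and real analytic $f,h$ with a compact subanalytic set $D$.

**Theorem 3.4** *For a tame RFC system, statements (a)–(c) of Theorem 3.1 hold if and only if the system is instantaneously observable. In that case (a) holds with $m=4^{n+1}l$.*

**Proof** Necessity was noted after Definition 2.2. For sufficiency, fix $t_0,t_1,R,\varepsilon$. Let $\mathcal X$ be the compact set of solutions on $[t_0,t_1]$ with $|x(t_0)|\le R$, and let $R_1$ bound their norms. A pair of solutions defines a solution $q=(t,x,x')$ of

$$\dot q\in\Gamma(q):=\{1\}\times F(t,x)\times F(t,x').$$

The map $\Gamma$ is continuous and definable on bounded sets. Put

$$Z_0:=\{q\in[t_0,t_1]\times R_1B\times R_1B:\ h(t,x)=h(t,x'),\ |x-x'|\ge\varepsilon/2\}.$$

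Given a compact definable set $Z_i$, call a point *regular* if near it $Z_i$ is a $C^1$ manifold of dimension $\dim Z_i$. Let $Z_{i+1}$ be the closure of the set of points of $Z_i$ that are not regular, or at which $\Gamma(q)$ meets the tangent space.

We use four standard facts about definable sets [3]. The nonregular points have smaller dimension. Closure preserves dimension. Definable selections exist. A definable map on a manifold is continuous on some nonempty open subset.

Suppose that $\dim Z_{i+1}=\dim Z_i$ and $Z_i\ne\emptyset$. These facts give a continuous tangent selection of $\Gamma$ on an open piece of the regular part. By Peano's theorem, some solution then stays in $Z_0$ for a positive time. This contradicts instantaneous observability. The dimension therefore drops at each step, and $Z_N=\emptyset$ for $N:=2n+2$.

For each $\rho>0$, all sufficiently small $\tau>0$ have the following property:

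> if $q(a)$ and $q(a+\tau)$ are within $\tau^2$ of $Z_i$ for a pair from $\mathcal X$, then $q(a)$ is within $\rho$ of $Z_{i+1}$.

Otherwise, a sequence of counterexamples with $\tau\to0$ would accumulate at a point $\bar q\in Z_i\setminus Z_{i+1}$, which is regular. A limit of the quotients $(q(a+\tau)-q(a))/\tau$ would belong both to the tangent space and to the convex set $\Gamma(\bar q)$. This is impossible.

Choose $\tau_N,\tau_{N-1},\dots,\tau_1$ in this order. The number $\tau_i$ is chosen for the passage from $Z_{i-1}$ to $Z_i$, with $\rho=\tau_{i+1}^2$, and with $\rho=1$ for $i=N$. Take them so small that $a:=t_1-\sum_i\tau_i>t_0$ and members of $\mathcal X$ move by at most $\varepsilon/4$ on $[a,t_1]$.

Consider the $2^N$ times $a+\sum_{i\in I}\tau_i$, where $I\subset\{1,\dots,N\}$. If $q\in Z_0$ at all these times, induction on $i$ shows that $q(a)$ is within $1$ of $Z_N=\emptyset$, which is absurd.

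Let $S(x)\in\mathbb R^m$ collect the values of the output at these times. We have proved that $S(x)=S(x')$ implies $|x(t_1)-x'(t_1)|<\varepsilon$. By compactness, the same conclusion follows from $|S(x)-S(x')|\le2\gamma$, for some $\gamma>0$.

Cover the closed $\gamma/2$-neighbourhood of $S(\mathcal X)$ by finitely many open balls of radius $\gamma$, centred at points $S(x_r)$. With a subordinate partition of unity $(\psi_r)$, set $\Psi(z):=\sum_r\psi_r(z)x_r(t_1)$. Then $|\Psi(z)-x(t_1)|\le\varepsilon$ whenever $|z-S(x)|\le\gamma/2$. The outputs are bounded and equicontinuous. Such a vector $z$ is therefore obtained by integrating $\operatorname{sat}_c(y)$, for large $c$, against $2^N$ narrow bumps. ◁

**Example 3.5** Consider

$$\dot x_1=d_1,\qquad\dot x_2=x_3d_1,\qquad\dot x_3=d_2,\qquad y=(x_1,x_2),\qquad d\in[1,2]\times[-1,1].$$

If the derivative of a $C^1$ function $g(t,x_1,x_2)$ along solutions does not depend on $d$, then $\partial_{x_1}g+x_3\partial_{x_2}g\equiv0$. So $g$ depends only on $t$. By induction, all members of a chain (3.7) are functions of $(t,y)$, and the system is not robustly completely observable.

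However, the system is polynomial and RFC, and its velocity sets are convex. It is instantaneously observable, since $x_3=\dot y_2/\dot y_1$ almost everywhere. By Theorem 3.4 it has smooth estimators with every rate, and a continuous estimator that is exact in finite time.

## 4. Conclusions

For robustly forward complete uncertain systems, arbitrarily fast and accurate estimation with bounded order is equivalent to exact estimation, after arbitrarily short transients, by continuous systems of bounded order. For tame systems both amount to instantaneous observability. We have not tried to minimize the orders, and we obtain no explicit modulus of continuity for the exact estimator. We also leave open whether assignable asymptotic rates alone, with no control of the transient, imply finite-time exactness.

# Appendix

**Proof of Lemma 2.3:** Take times $0=\vartheta_0<\vartheta_1<\dots\to\infty$ with steps at most $\tau/6$. Let $\mathcal X_i$ be the set of solutions with $t_0\le\vartheta_{3i}$ and $|x_0|\le R+\vartheta_{3i+6}$. Put $\varepsilon_i:=1/(3\max_{[0,\vartheta_{3i+6}]}\phi)$. By RFC, the steps can be chosen so that members of $\mathcal X_i$ move by at most $\varepsilon_i$ on $[\vartheta_{3i},\vartheta_{3i+6}]$.

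Apply Definition 2.2 on $[\vartheta_{3i+1},\vartheta_{3i+2}]$, with accuracy $\varepsilon_i$ and a radius that covers $\mathcal X_i$. Replace $k,\Psi$ by smooth approximations, with $k$ compactly supported in $(\vartheta_{3i+1},\vartheta_{3i+2})\times\mathbb R^m\times\mathbb R^l$. By the compactness argument, this can be done with accuracy $2\varepsilon_i$ for all initial states $z$ in a small ball.

Use two banks of $m$ states. In cycle $i$, bank $i\bmod2$ first obeys $\dot z_r=-\beta(t)(z_r+z_r^3)$, where $\beta$ is a bump on $[\vartheta_{3i},\vartheta_{3i+1}]$. If its integral is large, every state is brought into the small ball. The bank then runs the smoothed filter, and is constant on $[\vartheta_{3i+2},\vartheta_{3i+6}]$. On this last interval its output has error at most $3\varepsilon_i$ along $\mathcal X_i$.

Combine the outputs with a smooth partition of unity subordinate to the intervals $(\vartheta_{3i+2},\vartheta_{3i+6})$. At a time $t$ as in (1.3), the solution belongs to $\mathcal X_i$ for each contributing cycle, so (1.3) holds. The sign property follows from the construction, and it implies RFC of the interconnection. ◁

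**Proof of Lemma 2.4:** Given $(t_*,v_*,\xi_*)$, choose $U_*$ to maximize $\xi_*\cdot U$ over $H^{(\delta_1+\delta_2)/2}(t_*,v_*)$. By (2.1), the constant $U_*$ satisfies both requirements in a neighbourhood of $(t_*,v_*,\xi_*)$. The requirements are convex in $U$, so a partition of unity completes the proof. ◁

**Proof of Proposition 2.6:** We shall make a system imitate its predecessor with the input $w$ replaced by a function $u$ of the state. This requires storing the integral of $w-u$. To keep the dimension fixed, we store it by moving along curves that are already present in the state space. Lemmas A.1–A.3 carry this out.

For $\varsigma\in(0,1)$ put $E:=(-\infty,-3]\cup[1,1+\varsigma]$. We use the following sign condition on a pair of real numbers $(e,\theta)$:

$$\theta\ge0\ \text{ if }e\in E,\qquad\theta\le0\ \text{ if }-e\in E.\tag{A1}$$

**Lemma A.1** *Let $0<\delta_1<\delta_2\le1$. There are $\varsigma\in(0,1)$, a smooth map $L:\mathbb R^n\to\mathbb R^n$, and continuous maps $u^*(t,v,e)\in H^{\delta_2}(t,v)$ and $\Omega(t,v,e,w)\in\mathbb R^n$ with the following properties. The map $\Omega$ is affine in $w$ and bounded for $|w|\le\Lambda$. For $e\in[-3,3]^n$,*

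$$DL(e)\,\Omega=w-u^*.\tag{A2}$$

*For all $e\in\mathbb R^n$ and $w\in H^{\delta_1}(t,v)$, every pair $(e_c,\Omega_c)$ satisfies (A1).*

**Proof** Let $W(e):=\sum_c(8e_c^2-e_c^4)$. Its partial derivative $\partial_cW$ is positive for $e_c\in\{-3,1\}$ and negative for $e_c\in\{-1,3\}$. Let $\Sigma$ be the set of $e\in[-3,3]^n$ with some $|e_c|\in\{1,3\}$.

Take a smooth cutoff $0\le\psi\le1$ that equals one near $\Sigma$ and has compact support in $\{\nabla W\ne0\}$. Let $\Theta^r$ be the flow of $X:=\psi\nabla W/|\nabla W|^2$. For $0<\lambda<1$ define

$$L(e):=\Theta^{-\lambda W(e)}(e).$$

Write $\Pi:=D\Theta^r(e)$, evaluated at $r=-\lambda W(e)$. Then

$$DL=\Pi\,(I-\lambda X\nabla W^\top),\qquad DL^{-1}=\Big(I+\frac\lambda{1-\lambda\psi}X\nabla W^\top\Big)\Pi^{-1}.$$

Let $\xi(e)$ be continuous and equal, near $\Sigma$, to the unit vector in the direction of $\nabla W^\top\Pi^{-1}$.

As $\lambda\to1$, the matrices $\Pi^{\pm1}$ stay bounded on $\Sigma$. Consider a point of $\Sigma$ with $|e_c|\in\{1,3\}$. Normalize the $c$-th row of $DL^{-1}$ and multiply it by $\operatorname{sgn}\partial_cW$. The formula shows that its distance from $\xi(e)$ tends to zero, uniformly over such points. Fix $\lambda$ so that this distance is less than $(\delta_2-\delta_1)/(8\Lambda)$. For small $\varsigma$, the bound persists at points of the cube with $|e_c|\in[1,1+\varsigma]$.

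With $U$ from Lemma 2.4, put

$$u^*:=U(t,v,-\xi(e)),\qquad\Omega:=DL(e)^{-1}(w-u^*).$$

Near $\Sigma$ we have $\xi\cdot(w-u^*)\ge(\delta_2-\delta_1)/4$ and $|w-u^*|\le2\Lambda$. This gives the required signs on the cube. Outside the cube, replace $e$ by $\operatorname{sat}_3(e)$ in $u^*$ and $\Omega$. ◁

By a *curve* we mean a compact connected semialgebraic set of dimension one. It may have branch points.

**Lemma A.2** *Let $T\subset\mathbb R^6$ be a curve. Let $I$ be a compact interval, $I_0$ a compact interval in its interior, $\varsigma\in(0,1)$ and $\varepsilon>0$. There are a linear functional $e$ on $\mathbb R^6$, bounded continuous vector fields $g_0(t,p)$ and $g_1(p)$, a smooth map $\Delta(t,p)\in\mathbb R^6$, and curves $T(t)$, $t\in I$, such that:*

**(i)** *Near the endpoints of $I$ we have $g_0=0$, $\Delta(t,p)=p$ and $T(t)=T$. For $t\in I_0$ we have $g_0=0$ and $|e|\le3$ on $T(t)$. Also $e(g_1)\equiv1$.*

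**(ii)** *Let $\dot p=g_0+\theta g_1$, where $\theta$ is bounded, measurable and zero outside $I_0$, and $(e(p),\theta)$ satisfies (A1). If $p(t)\in T(t)$ at some time, this holds at all later times in $I$.*

**(iii)** *On $T(t)$ we have $|\partial_t\Delta+\partial_p\Delta\,g_0|\le\varepsilon$. If $t\in I_0$, then also $|\partial_p\Delta\,g_1|\le\varepsilon$.*

**Proof** The directions of the chords of $T$ form a semialgebraic subset of $S^5$ of dimension at most two. A generic three-dimensional subspace avoids it. Hence, in suitable orthonormal coordinates $p=(p',p'')\in\mathbb R^3\times\mathbb R^3$, the curve $T$ is the graph of a continuous semialgebraic map $p''=\varrho(p')$.

Let $\gamma>0$. Triangulate $T$ semialgebraically with edges of diameter at most $\gamma$, and subdivide each edge once. Number all vertices $1,\dots,N$. Each resulting edge is determined by its old vertex $\alpha$ and its new vertex $\beta$.

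Choose a $C^1$ semialgebraic function $b$ that vanishes up to $-1-\varsigma$, equals one from $-1$ on, and increases strictly in between. To each edge associate the *strand*

$$\{(e,\ \alpha\,b(e),\ \beta\,b(-e)):|e|\le3\}\subset\mathbb R^3,$$

and let $C$ be the union of the strands. Two strands with the same $\alpha$ coincide for $e\ge1+\varsigma$, and two with the same $\beta$ coincide for $e\le-1-\varsigma$. There are no other intersections.

There are therefore continuous semialgebraic maps $J:T\to C$ and $J':C\to T$ as follows. The map $J$ sends each edge onto the part $|e|\le2$ of its strand, with $\alpha$ going to $e=2$ and $\beta$ to $e=-2$. The map $J'$ sends each strand onto its edge, with the part $e\ge1$ going to $\alpha$ and the part $e\le-1$ to $\beta$. Extend $\varrho,J,J'$ to bounded continuous maps on the ambient spaces.

Write $p''=(e,r_1,r_2)$ and define

$$g_1:=\big(0;\ 1,\ \psi(e,r_1),\ -\psi(-e,r_2)\big),\qquad\psi(e,r):=b'(e)\min\{N,\max\{0,r/b(e)\}\},$$

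with $\psi:=0$ where $b(e)=0$. This field is bounded and continuous. On every strand it equals the derivative with respect to $e$.

Under (A1), the interval $|e|\le3$ is invariant. Moreover, for given $e(\cdot)$ and $\theta(\cdot)$, the equations for $r_1$ and $r_2$ have right-hand sides that are nonincreasing in the unknown. Their solutions are thus unique forward in time. So a solution that starts on a strand stays on it.

An *assignment* $p'':=G(p')$ can be performed on any time interval, with $p'$ constant. First drive each component $r$ of $p''$ to zero by

$$\dot r=-\beta_1(t)\operatorname{sgn}(r)\min\{1,|r|^{1/2}\},$$

where $\beta_1$ is a bump with a large integral. Then use $\dot p''=\beta_2(t)G(p')$, where $\beta_2$ is a later bump of integral one. This works on any given bounded set, and solutions are unique forward in time. The roles of $p'$ and $p''$ may be exchanged.

Let $g_0$ perform four assignments, the first two before $I_0$ and the last two after it:

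$$p'':=J(p',\varrho(p')),\qquad p':=0,\qquad p':=\text{first block of }J'(p''),\qquad p'':=\varrho(p').$$

Leave a pause before and after each assignment, with a schedule that does not depend on $\gamma$. Define $T(t)$ to be the image of $T$ under the flow before $I_0$, the set $\{0\}\times C$ on $I_0$, and the image of that set afterwards. The flow maps are continuous and semialgebraic on these sets, so each $T(t)$ is a curve. The last one is $T$. This proves (ii).

Finally, choose a smooth map $\tilde\varrho$ within $\gamma$ of $\varrho$. Let $o:\mathbb R\to\mathbb R^6$ be smooth, with $o(\alpha)$ equal to vertex number $\alpha$ for $\alpha=1,\dots,N$. Fix a smooth nondecreasing function $\chi$ that is zero for $e\le-1$ and one for $e\ge1$. Put

$$\Delta_1:=(p',\tilde\varrho(p')),\qquad\Delta_2:=\chi(e)\,o(r_1)+(1-\chi(e))\,o(r_2).$$

Let $\Delta=p$ near the endpoints of $I$. Let $\Delta=\Delta_1$ during the first and last assignments. Let $\Delta=\Delta_2$ from the start of the second assignment to the end of the third. In the remaining pauses, interpolate with fixed smooth weights.

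During each assignment, $\Delta$ depends only on the block that is constant. On a strand,

$$\Delta_2=\chi(e)\,o(\alpha)+(1-\chi(e))\,o(\beta).$$

This point is within $\gamma$ of every point of the corresponding edge, and its derivative in $e$ is $O(\gamma)$. In each pause, therefore, the two maps being interpolated differ by at most $2\gamma$ on $T(t)$. Taking $\gamma$ small proves (iii). ◁

A *$\delta$-machine* is a system on $[0,1]$ of the form

$$\dot v=w\in H^\delta(t,v),\qquad\dot p_i=\varphi_i(t,\omega,w),\quad p_i\in\mathbb R^6,\quad i=1,\dots,4n.$$

Its state is $\omega=(v,p_1,\dots,p_{4n})\in\mathbb R^{25n}$, and it has a fixed initial state $\omega_0$ with $v=0$. The maps $\varphi_i$ are continuous, affine in $w$ and bounded for $|w|\le\Lambda$. We call the $p_i$ *registers* and require two further properties.

**(M1)** There are $2n$ designated *passive* registers, for which $\varphi_i$ does not depend on $w$. The others are called *active*.

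**(M2)** For each $i$ there are curves $T_i(t)$ with $p_i(0)\in T_i(0)$. The relation $p_i(t)\in T_i(t)$ is preserved forward in time by the $i$-th equation, whatever continuous functions are substituted for the other components of $\omega$, and for every measurable $w\in H^\delta(t,v)$.

Write $\mathcal F(t,\omega,w)$ for the full right-hand side, and $\mathcal R$ for the compact set of reachable points $(t,\omega(t))$. For a smooth map $P(t,\omega)$, write $\dot P:=\partial_tP+\partial_\omega P\,\mathcal F$.

**Lemma A.3** *Let $(\mathcal F,\omega_0,\mathcal R)$ be a $\delta$-machine. Let $0<\delta_1<\delta_2\le\delta$ and $\varepsilon>0$. There are a $\delta_1$-machine $(\mathcal F',\omega_0',\mathcal R')$, a continuous map $u(t,\omega)\in H^{\delta_2}(t,v)$ and a smooth map $P(t,\omega)\in\mathbb R^{25n}$, with $v$-component $P^0$, such that $|P(0,\omega_0')-\omega_0|\le\varepsilon$ and*

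$$|P^0-v|\le\varepsilon,\qquad|\dot P-\mathcal F(t,P,u)|\le\varepsilon,\qquad\operatorname{dist}((t,P),\mathcal R)\le\varepsilon\tag{A3}$$

*for all $(t,\omega)\in\mathcal R'$ and $|w|\le\Lambda$. Here $\dot P$ is computed with $\mathcal F'$.*

**Proof** The last inequality follows from the others by the compactness argument, once they are established for a sufficiently small $\varepsilon$. We prove the others. Take $\varsigma,L,u^*,\Omega$ from Lemma A.1.

*The schedule.* Divide the passive registers into two teams of $n$, and divide $[0,1]$ into $N$ equal periods. In the interior of each period, give each team a closed *work interval* of length $1/(4N)$, the two intervals being disjoint.

Give each team a smooth clock $\tau(t)$ with $\tau(0)=0$ and $0\le\dot\tau\le8$. It increases strictly, by $1/N$, on each of the team's work intervals. It is constant on the complementary intervals, called *gaps*. Thus $|\tau-t|\le1/N$.

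Extend the first and last gaps beyond $[0,1]$. The interiors of the gaps of the two teams then cover $[0,1]$. Choose a subordinate smooth partition of unity $(\chi_I)$. For each gap $I$, choose a compact interval $I_0$ in its interior and a bump $a_I$ on $I_0$ that equals one on the support of $\chi_I$.

For each gap $I$ and each register $i$ of its team, apply Lemma A.2 to the curve $T_i(\tau)$, with an accuracy $\varepsilon'$ to be chosen. The functionals $e(p_i)$ of the team form a vector $e_I\in\mathbb R^n$. Put $q_i:=\Delta(t,p_i)$ in the gaps and $q_i:=p_i$ on the work intervals. Let $q(t,\omega)$ be obtained from $\omega$ by replacing each passive $p_i$ by $q_i$. This is a smooth map.

*The new machine.* Let $\eta>0$, and set

$$u:=\sum_I\chi_I(t)\,u^*(t,v,e_I).$$

A formerly active register obeys $\dot p_i=\varphi_i(t,q,u)$, and is now designated passive. The $c$-th register of a team obeys

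$$\dot p_i=\begin{cases}\dot\tau\,\varphi_i(\tau,q)&\text{on work intervals},\\[2pt] g_0(t,p_i)+\eta^{-1}\chi_I(t)\,\Omega_c(t,v,e_I,w)\,g_1(p_i)&\text{in a gap }I.\end{cases}$$

Its initial value is obtained by starting from the old initial value at the left end of its first gap, and following $g_0$ until $t=0$. The other initial values are unchanged.

The new vector field is continuous, bounded and affine in $w$, and (M1) holds. For the formerly active registers, (M2) is inherited because $u\in H^\delta(t,v)$. For the others, it holds on work intervals with the curves $T_i(\tau(t))$, by a change of time. In the gaps it follows from Lemmas A.1 and A.2(ii). We have thus defined a $\delta_1$-machine.

*The imitation map.* By Lemma A.2(iii), each formerly passive register satisfies, on $\mathcal R'$,

$$\dot q_i=\dot\tau\,\varphi_i(\tau,q)+O\big(\varepsilon'(1+1/\eta)\big).\tag{A4}$$

We choose $\varepsilon'$ last, so this error and $|q(0,\omega_0')-\omega_0|$ are as small as we wish. In particular, $q$ and $\dot q$ are bounded on $\mathcal R'$ by constants that depend only on the old machine and $\Lambda$.

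On a fixed ball containing all these values of $q$, approximate each passive $\varphi_i$ uniformly by a smooth map $\tilde\varphi_i$. Define

$$P^0:=v-\eta\sum_Ia_I(t)L(e_I),\qquad P^i:=\begin{cases}p_i&\text{if }i\text{ was active},\\ q_i+(t-\tau)\tilde\varphi_i(t,q)&\text{if }i\text{ was passive}.\end{cases}$$

On the support of $a_I$ we have $e_I\in[-3,3]^n$ and $\eta\,\dot e_I=\chi_I\Omega$. Hence (A2) gives

$$\dot P^0=w-\sum_I\chi_I(w-u^*)-\eta\sum_I\dot a_IL(e_I)=u-\eta\sum_I\dot a_IL(e_I).$$

For a formerly active register, $\dot P^i=\varphi_i(t,q,u)$. For a formerly passive one, (A4) gives

$$\dot P^i=\tilde\varphi_i(t,q)+\dot\tau\big(\varphi_i(\tau,q)-\tilde\varphi_i(t,q)\big)+O(1/N)+O\big(\varepsilon'(1+1/\eta)\big).$$

The constant in $O(1/N)$ depends only on $\tilde\varphi_i$ and the bounds for $q$ and $\dot q$. Also $|P-q|=O(1/N+\eta)$.

Now choose the approximations $\tilde\varphi_i$, then $N$, then $\eta$, and finally $\varepsilon'$. Uniform continuity of $\mathcal F$ on compact sets gives the required inequalities. ◁

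We now complete the proof of Proposition 2.6. Say that $(\delta,A,V)$ *represents* a $\delta$-machine if $A,V$ have the regularity in Definition 2.5 and there is a smooth map $G(t,\omega)\in\mathbb R^M$, with $G(0,\omega_0)=0$, such that:

**(R1)** Near $\mathcal R$ we have $A(t,G,w)=\dot G(t,\omega,w)$ and $V(t,G)=v$.

**(R2)** Every solution of $\dot z=A(t,z,w)$, $z(0)=0$, with $w\in H^\delta(t,V(t,z))$, equals $G(t,\omega(t))$ for a trajectory of the machine with input $w$.

Such solutions satisfy $V(t,z(t))=\int_0^tw$. The compactness argument then gives (2.2), so every representation is a stage. We show that the representations form the required family.

Given a machine, take a closed ball in $\mathbb R^{1+25n}$ with $\mathcal R$ in its interior. Since $M=2(1+25n)+1$, Whitney's theorem [8, Chapter 2] says that every smooth map of this ball into $\mathbb R^M$ is a $C^1$ limit of smooth embeddings. Let $G$ be a smooth map that embeds the ball, translated so that $G(0,\omega_0)=0$. Choose a smooth compactly supported map $Q:\mathbb R^M\to\mathbb R^{25n}$ with $Q(G(t,\omega))=\omega$ on the ball. Put

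$$A^0(t,z,w):=\dot G(t,Q(z),w),\qquad V^0(t,z):=v\text{-component of }Q(z).$$

Then (R1) holds. To check (R2), let $\omega:=Q(z)$ and $r:=z-G(t,\omega)$ along a solution. Inside the ball we have $DQ(G)\,\dot G=\mathcal F$, and therefore

$$\dot r=\partial_\omega G\,\big[DQ(G(t,\omega))-DQ(z)\big]\,\dot G=O(|r|).$$

Thus $r\equiv0$, and $\omega$ solves the equations of the machine, as long as $(t,\omega)$ stays in the ball. Since it then lies in $\mathcal R$, it never leaves the ball. This proves (R2).

The argument uses $A^0,V^0$ only near the compact set $\{(t,G(t,\omega)):(t,\omega)\in\mathcal R\}$. We may therefore modify them away from that set. The machine with $\delta=1$, $\omega_0=0$, $\varphi_i=0$ and each $T_i$ a segment through the origin shows that the family is nonempty.

Finally, let $(\delta,A,V)$ represent a machine through $G$. Let $\delta'$ and $\varepsilon$ be given; we may assume $\varepsilon\le\delta'/2$. Apply Lemma A.3 with $\delta_1=\delta'/4$, $\delta_2=\delta'/2$ and a small accuracy. Construct $A^0,V^0,Q$ for the new machine from an embedding $G'$ that is close in $C^1$ to $G(t,P(t,\omega))$. The translation needed for $G'(0,\omega_0')=0$ is small.

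By (A3) and (R1), on $\mathcal R'$ we have

$$\dot G'\approx\partial_tG+\partial_\omega G\,\dot P\approx\dot G(t,P,u)=A(t,G(t,P),u)\approx A(t,G',u),\qquad v\approx P^0\approx V(t,G').$$

All errors are uniform for $|w|\le\Lambda$, and can be made as small as we wish. Hence, on the compact set $S':=\{(t,G'(t,\omega)):(t,\omega)\in\mathcal R'\}$,

$$|A^0(t,z,w)-A(t,z,u(t,Q(z)))|<\varepsilon,\qquad|V^0-V|<\varepsilon .$$

These strict inequalities persist in a neighbourhood of $S'$.

Use a cutoff supported in that neighbourhood to interpolate between $V^0$ near $S'$ and $V$ elsewhere. This gives $V'$ with $|V'-V|\le\varepsilon$ everywhere. Define $u(t,z)$ by evaluating $u(t,\omega)$ at $\omega=Q(z)$, with the $v$-component replaced by $V'(t,z)$. By (2.1),

$$u(t,z)\in H^{\delta'/2}(t,V')\subset H^{\delta'}(t,V),$$

and $u(t,z)=u(t,Q(z))$ near $S'$.

With a second cutoff, supported in a smaller neighbourhood, interpolate between $A^0$ near $S'$ and $A(t,z,u(t,z))$ elsewhere. The resulting map $A'$ is affine in $w$ and satisfies (2.3). The triple $(\delta'/4,A',V')$ represents the new machine. ◁
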